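# The query complexity of optimal control problems without spurious solutions: One-shot Optimization versus Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of spurious local solutions has been used to compare the one-shot and dynamic programming (DP) formulations of optimal control. We show that both formulations can be free of spurious solutions while every algorithm with local access to the data needs exponentially many queries. We consider deterministic problems with horizon $n$ in which each optimal Q-function is strongly convex in the input, with condition number at most $\kappa$ and an interior minimizer. For every $\kappa>1$, even with a scalar input, reaching a small constant error per time step takes $2^{\Theta(n)}$ queries. These hard instances are smooth, but their state derivatives are not uniformly bounded. We then bound the Hessian of the one-shot objective by $L$. If $\kappa$ is bounded away from one, $L$ exceeds a fixed polynomial in $n\kappa$, and there are at least $L$ inputs, then error $1/L$ takes $(\Theta(\sqrt\kappa\ln L))^n$ queries. DP with nested local search attains this bound. With a scalar input and polynomial $L$, a small constant error still takes $2^{\Omega(\sqrt n)}$ queries. The lower bounds allow randomization and derivatives of all orders, and use a state dimension that grows with $n$.

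## I. Introduction

A finite-horizon optimal control problem can be treated as one optimization problem over all inputs, or split by DP into single-period sub-problems. In both cases the available solvers are usually local. Kim, Ding, Bi, and Lavaei [1], extending [2], proved that for deterministic systems the two formulations have the same local solutions under regularity conditions. In particular, if DP has no spurious locally minimum policy, then the one-shot problem has no spurious strict local minimizer [1, Theorem 3]. They measure complexity by the number of spurious solutions, with convex problems as the model of very low complexity.

Related landscape results do give convergence rates under further assumptions. These include closure of a policy class under policy improvement [3] and an inequality that couples the time steps [4]. This leads to the question studied here: *If every DP sub-problem is a well-conditioned convex problem, can the absence of spurious solutions be strengthened to a guarantee that some algorithm is efficient?*

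The closest examples known to us leave this open. Nesterov's Chebyshev–Rosenbrock function has quadratic partial minima and forces descent methods to take exponentially many steps [5], but it does not obstruct other algorithms. Fearnley et al. [6] recursively embed a long path in a discrete problem with unique solutions on nested slices, but that problem has no convexity. Exponential lower bounds for planning with linearly realizable Q-functions [7] concern a different structural assumption. Benign landscapes also coexist with hardness for tree tensor networks [8], where there is no control structure.

**Contribution and Outline.** We give a negative answer and determine the cost in two regimes.

1. Section II defines the problem class and checks that neither formulation has a spurious solution.
2. Section III treats a *scalar input*. For any $\kappa>1$, exhaustive search on a grid is optimal up to the constant in the exponent, when the permitted error is a small constant times $n$. The hardness thus needs neither high-dimensional sub-problems nor high accuracy. At $\kappa=1$, polynomially many queries suffice.
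3. Section IV adds a *curvature bound*. For many inputs, we find the query complexity up to a constant factor per time step. We also obtain a scalar lower bound with polynomial curvature, and an exponential separation between DP and methods that see only the one-shot objective.

Section V concludes, and Table I collects the bounds.

**Table I.** Query bounds for $\kappa>1$. The first and last rows fix $\kappa$, and the middle row keeps it bounded away from one.

| Inputs | Hessian bound | Error | Lower bound | Upper bound |
|---|---|---|---|---|
| $M=1$ | none | below $cn$ | $2^{\Omega(n)}$ | $2^{O(n)}$ |
| $M\ge L$ | $L\ge(2n\kappa)^C$ | $1/L$ | $(c\sqrt\kappa\ln L)^n$ | $(C\sqrt\kappa\ln L)^n$ |
| $M=1$ | $n^C$ | below $1/32$ | $2^{\Omega(\sqrt n)}$ | $(O(\ln n))^n$ |

These results do not contradict the theorems of [1]. They limit what can follow from its deterministic, non-parameterized theory.

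Several of our tools are borrowed. Section III uses Lindley's queueing recursion [9]. Its tree of secrets and its potential argument are in the spirit of lower bounds for recursive Fourier sampling [10], [11]. Section IV uses Nesterov's chain [12], with the random directions and soft projection of [13], [14]. Chains have been nested for two-level problems in [15], [16]. Our new ingredient is a carry term through which later inputs conceal earlier sub-problems, with no loss of conditioning as the horizon grows.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $z_+=\max\{z,0\}$, and $u_{<k}=(u_0,\dots,u_{k-1})$. Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'\le2$. In any dimension, let
$$P_r(u)=\frac{u}{\|u\|}\int_0^{\|u\|}\sigma(2-2y/r)\,dy,\qquad P_r(0)=0.$$
This map is smooth, 1-Lipschitz, bounded in norm by $r$, and equal to the identity for $\|u\|\le r/2$. Fix an absolute constant $B\ge1$ with $|\sigma''|\le B$ and $\|\nabla^2P_r\|\le B/r$ in every dimension. Symbols introduced in Sections III and IV are local to those sections.

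## II. Deterministic Problem without Spurious Solutions

### A. Problem Formulation

Given $x_0\in\mathbb R^N$, consider the one-shot problem
$$\min_{u\in A^n}F(u)=\sum_{k=0}^{n-1}c_k(x_k,u_k)+c_n(x_n),\qquad x_{k+1}=f_k(x_k,u_k).$$
Here $A$ is the closed unit ball of $\mathbb R^M$, and the data are $C^2$ everywhere. The DP recursion is
$$J_n=c_n,\qquad Q_k(x,u)=c_k(x,u)+J_{k+1}(f_k(x,u)),\qquad J_k(x)=\min_{u\in A}Q_k(x,u).$$

**Definition 1.** A function $g$ is *$\kappa$-conditioned* if $g-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-g$ are convex. A problem belongs to $\mathcal P(n,M,\kappa)$ if, for all $k$ and $x$, the function $Q_k(x,\cdot)$ is $\kappa$-conditioned on $\mathbb R^M$ and has its minimizer in the interior of $A$. It belongs to $\mathcal P(n,M,\kappa,L)$ if also $\|\nabla^2F\|\le L$ everywhere.

**Definition 2.** A *query* names one of the functions $f_k,c_k$ and any point. The answer is the germ of that function at the point, which includes all its derivatives. An algorithm makes adaptive, possibly random, queries and outputs $u\in A^n$. Its *error* is $F(u)-J_0(x_0)$.

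The value, gradient, or germ of $F$ at a point can be obtained with $2n+1$ queries.

For a prefix $p\in(\mathbb R^M)^k$, let $F_k(p)$ be the cost of its $k$ steps plus $J_k$ at the state reached. In our class,
$$F_n=F,\qquad F_k(p)=\min_{v\in\mathbb R^M}F_{k+1}(p,v).\tag{1}$$
Denote the minimizer by $\phi_k(p)$. Telescoping gives
$$\frac12\sum_k\|u_k-\phi_k(u_{<k})\|^2\le F(u)-F_0\le\frac\kappa2\sum_k\|u_k-\phi_k(u_{<k})\|^2.\tag{2}$$

### B. From DP to one-shot optimization

**Proposition 1.** Each problem in $\mathcal P(n,M,\kappa)$ has exactly one locally minimum control policy in the sense of [1], and exactly one stationary point of the one-shot problem. Both are globally optimal.

*Proof.* Such a policy selects, at every state, a local minimizer of its own Q-function. If it is optimal after time $k$, that function is the strongly convex $Q_k(x,\cdot)$. Backward induction proves the first claim.

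Let $z$ be stationary, and suppose that $z_l=\phi_l(z_{<l})$ for all $l>k$. The function
$$v\mapsto F(z_{<k},v,z_{>k})-F_{k+1}(z_{<k},v)$$
is nonnegative and vanishes at $z_k$, so its gradient vanishes there. Hence $z_k$ is stationary for the convex function $F_{k+1}(z_{<k},\cdot)$ on $A$, and equals $\phi_k(z_{<k})$. Backward induction again applies. ∎

### C. From one-shot optimization to DP

Call a $C^\infty$ function $F$ on $(\mathbb R^M)^n$ *$\kappa$-nested* if, in (1), each $F_{k+1}(p,\cdot)$ is $\kappa$-conditioned, each minimizer has norm below one, and $F_0=0$. By the implicit function theorem, every $F_k$ is then smooth.

**Lemma 1.** Let $F$ be $\kappa$-nested. Take the state $x=(x^1,\dots,x^n)\in(\mathbb R^M)^n$ and the linear dynamics $f_k(x,u)=(x^2,\dots,x^n,u)$. Let $p_k(x)$ be the last $k$ blocks of $x$. Each of the following gives a problem in $\mathcal P(n,M,\kappa)$ with objective $F$:

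(a) $c_k=0$ for $k<n$, and $c_n=F$;

(b) $c_k(x,u)=F_{k+1}(p_k(x),u)-F_k(p_k(x))$ for $k<n$, and $c_n=0$.

*Proof.* Backward induction gives $Q_k(x,u)=F_{k+1}(p_k(x),u)$ in (a). In (b), it gives $Q_k=c_k$ and $J_k=0$. Since $p_k(x_k)=u_{<k}$, both total costs equal $F$. ∎

By (a), it suffices to prove lower bounds for algorithms that query germs of a nested function.

**Lemma 2.** Let $F$ be $\kappa$-nested. Suppose that, for some $\alpha>0$, each function $F_{k+1}(p,\cdot)-\frac\alpha2\|\cdot\|^2$ has gradient of norm below $\alpha$ everywhere. Then $F$ is also $\kappa$-nested as a function of $nM$ scalars.

*Proof.* Fixing some coordinates preserves $\kappa$-conditioning. So does minimizing over some coordinates, because partial minima and suprema of convex functions are convex. After some coordinates of a block are fixed, the minimizer $v$ over the others satisfies $\|\alpha v\|<\alpha$ by stationarity. ∎

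The horizon can be increased further by appending scalar inputs with cost $u^2/2$.

## III. Deterministic Problem with a Scalar Input

### A. Construction

We use $m$ blocks of a constant dimension $D$, and split them into scalars by Lemma 2. Fix $\kappa>1$ and choose $\omega\in(0,\frac12]$ with $(1+\omega)/(1-\omega)\le\kappa$. Set
$$\alpha=\frac1{1-\omega},\quad \eta=\frac{\omega}{128B},\quad R=\frac{2B}\omega,\quad U=\Big\lceil\frac R\eta\Big\rceil,\quad\lambda=2^{-2U-4}.$$
Choose $D\ge2$ with $2\exp(-2D\eta^2/R^2)\le\lambda$. All these constants depend only on $\kappa$.

Let $s_k:(\mathbb R^D)^k\to\mathbb R^D$ be smooth maps with $\|s_k\|=\frac12$. We call their values *keys*. With $\chi(t)=\sigma(8t-1)$ and $e_0=0$, define
$$t_k=\langle P_R(u_k),s_k(u_{<k})\rangle,\qquad e_{k+1}=e_k-t_k-(1-\chi(t_k))P_{4\eta}(e_k),\tag{3}$$
$$V_k(u_{<k})=\sum_{l<k}\Big(\frac12\|u_l\|^2+\frac18\Big)+e_k,\qquad F=\alpha V_m.$$
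The keys affect $F$ only through the carry $e_m$. An input nearly orthogonal to its key erases part of the incoming carry.

**Lemma 3.** The function $F$ is $\kappa$-nested with $\phi_k=s_k$, and it satisfies the hypothesis of Lemma 2.

*Proof.* Fix a prefix $p$ of length $k$, and put $s=s_k(p)$. Then
$$V_{k+1}(p,u)-V_k(p)=\tfrac12\|u\|^2+\tfrac18+G(\langle P_R(u),s\rangle),$$
where $G(t)=-t-(1-\chi(t))P_{4\eta}(e_k)$. We have $|G'|\le1+64\eta<2$ and $|G''|\le256B\eta$. As a function of $u$, the last term therefore has gradient of norm below one and Hessian of norm at most $64B\eta+B/R=\omega$.

At $u=s$ we have $t=\frac14$, $\chi(t)=1$, and $\chi'(t)=0$. The displayed difference and its gradient vanish there. Multiplying by $\alpha$ and inducting backward gives $F_k=\alpha V_k$ and the claims. ∎

Along a point $z\in(\mathbb R^D)^m$, call step $k$ a *miss* if $|t_k|\le\eta$, and a *hit* otherwise. Define
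$$X_k=\begin{cases}-1,&\text{on a miss},\\ U,&\text{on a hit},\end{cases}\qquad b_0=0,\qquad b_{k+1}=(b_k+X_k)_+.$$
A *reset* is a miss with $b_k=0$. Let $r$ be the last reset, with $r=0$ if there is none. The *record* of $z$ consists of $r$ and the keys at steps $r,\dots,m-1$.

**Lemma 4.** If each $s_k$ is constant near $z_{<k}$, then $z$ and its record determine the germ of $F$ at $z$. Moreover, $F(z)$ is at least $1/32$ times the number of misses.

*Proof.* A miss gives $|e_{k+1}|\le(|e_k|-2\eta)_++\eta$, and a hit gives $|e_{k+1}|\le|e_k|+R$. By induction, $|e_k|\le(b_k+1)\eta$.

At a reset $r$, the inequalities $|e_r|<2\eta$ and $|t_r|<\frac18$ hold near $z$. Thus $e_{r+1}=-t_r$ near $z$. This identity always holds for $r=0$. The record now determines the germ of $e_m$ through (3).

At a miss, $\|z_k-s_k\|\ge2|t_k-\frac14|\ge\frac14$. The last claim follows from (2). ∎

### B. Lower bound

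Fix a deterministic algorithm with $T$ queries, and count its output as one more query. Take keys in the finite set $\mathcal S=\{\pm1/(2\sqrt D)\}^D$, and answer each query with the germ given by its record. Since there are finitely many records, the algorithm has a finite set $Z$ of possible queries.

In the *ideal model*, each proper prefix of a point of $Z$ receives an independent uniform key from $\mathcal S$. By Hoeffding's inequality, a fixed input is a hit with probability at most $\lambda$.

For a prefix $p$ of length $k$, write $b(p)=b_k$. For a child $c=(p,u)$, write $X(c)=X_k$. If $z$ extends $p$, let
$$\ell(p,z)=b(p)+\#\{\text{resets of }z\text{ at steps }\ge k\}.$$
Let $W(p)$ be the maximum of $2^{-\ell(p,z)}$ over the queried points $z$ that extend $p$, or zero if there are none. Since $b(c)=b(p)+X(c)+\mathbf 1[\text{reset}]$, every $z$ extending $c$ satisfies
$$\ell(c,z)=\ell(p,z)+X(c).\tag{4}$$

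**Lemma 5.** In the ideal model, every proper prefix $p$ satisfies
$$\mathbb E\,W(p)\le\gamma\,\mathbb E\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{c\text{ child of }p}W(c),\quad\gamma=1-2^{-U-2}.$$

*Proof.* Let $p$ have length $k$, and condition on all keys except that of $p$. This fixes $b=b(p)$. For each $z$ extending a child $c$, it also fixes
$$d(z)=\max_{k\le j<m}\big\{-(X_{k+1}+\dots+X_j)\big\}\ge0,$$
where the empty sum is zero. The resets after step $k$ occur when these partial sums first reach $-b(c)-1,\dots,-d(z)$. Hence
$$\ell(c,z)=\max\{b(c),d(z)\}.\tag{5}$$
Say that $z$ *exposes* $p$ if it has no reset after step $k$, that is, if $b(c)\ge d(z)$. Otherwise, its last reset is the first time the partial sums reach $-d(z)$, and its record is determined by the conditioned keys.

*Step 1: a fixed list of queries.* Consider an auxiliary run in which every step out of $p$ is declared a miss. Stop it as soon as it asks a query that exposes $p$. This run does not depend on the key of $p$. Let $z^1,\dots,z^I$ be its queries extending $p$, with corresponding children $c^1,\dots,c^I$. If $I=0$, the true run never visits $p$ and we are done.

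Let $i_0$ be the first index for which $z^i$ exposes $p$ under the true key, or $i_0=I$ if there is none. Declaring a miss can only lower $b(c)$. So a query that does not expose $p$ under the true key has the same record in both runs. The true run therefore asks $z^1,\dots,z^{i_0}$. It asks further queries extending $p$ only if $z^{i_0}$ exposes $p$.

Put $y_i=2^{-\max\{b+U,d(z^i)\}}$ and $y=2^{-b-U}$, so that $y_i\le y$. If $c^i$ is a hit, then (4) and (5) give $2^{-\ell(p,z^i)}=2^Uy_i$. Let $H$ be the largest such value with $i\le i_0$, or zero if there is none.

*Step 2: a pathwise bound.* We claim that
$$W(p)\le\frac{\Sigma}{1+2^{-U}}+H.\tag{6}$$
If $W(p)$ is attained through a child that is a miss, then $W(p)\le\Sigma/2$ by (4). If it is attained by a hit among $z^1,\dots,z^{i_0}$, then $W(p)\le H$.

Otherwise, it is attained only by later hits. Then $z^{i_0}$ exposes $p$, and a later query strictly improves on $\ell(p,z^{i_0})$. Since $\ell(p,\cdot)\ge b$, step $k$ of $z^{i_0}$ must be a reset. Thus $b=0$, $W(c^{i_0})=1$, and $W(p)=1$. The later hit is a different child, and has weight $2^{-U}$ by (4). Hence $\Sigma\ge1+2^{-U}$, which proves (6).

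*Step 3: the contribution of guesses.* Define the nonrandom quantities
$$Y_i=\sum_{c\in\{c^1,\dots,c^i\}}\max\{y_j:j\le i,\ c^j=c\},\qquad Y_0=0.$$
By (5), $\Sigma\ge Y_{i_0}$. Let $i_1$ be the first index with $Y_i\ge y/(2\lambda)$, or $i_1=I$ if there is none.

If $i_0<i_1$, then $z^{i_0}$ exposes $p$ in the true run but not in the auxiliary run. So $c^{i_0}$ is a hit and $y_{i_0}=y$. At most $Y_{i_1-1}/y<1/(2\lambda)$ children can play this role. A union bound gives $\Pr(i_0<i_1)\le\frac12$, and hence $\mathbb E\,\Sigma\ge Y_{i_1}/2$.

If $Y_{i_1}\ge y/(2\lambda)$, then $H\le2^Uy\le2^{U+1}\lambda Y_{i_1}$. Otherwise $i_1=I$, and summing over the children gives $\mathbb EH\le2^U\lambda Y_{i_1}$. In both cases,
$$\mathbb EH\le2^{U+2}\lambda\,\mathbb E\,\Sigma=2^{-U-2}\,\mathbb E\,\Sigma.$$
Combine this with (6) and $(1+2^{-U})^{-1}\le1-2^{-U-1}$. ∎

**Theorem 1.** For every $\kappa>1$, there is $c>0$ such that the following holds for all sufficiently large $n$. For every randomized algorithm making at most $2^{cn}$ queries, some problem in $\mathcal P(n,1,\kappa)$ forces an error of at least $cn$ with probability at least $3/4$. The problem has $C^\infty$ costs and linear time-invariant dynamics on $\mathbb R^n$.

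*Proof.* Let $m=\lfloor n/D\rfloor$. Write $\gamma=2^{-3\theta}$, and set $c=\theta/(64D)$. For large $n$, we have $cn\le\theta m/32$.

Fix the random seed and work in the ideal model. The full-length prefixes have total weight at most $T+1$. Summing Lemma 5 over the prefixes of each length gives $\mathbb EW(\emptyset)\le\gamma^m(T+1)$. If the output has at most $\theta m$ misses, it has at most that many resets, so $W(\emptyset)\ge2^{-\theta m}$. By Markov's inequality, this has probability at most $(T+1)2^{-2\theta m}\le\frac18$ for large $n$.

It remains to realize the ideal model by smooth maps $s_k$ that are independent of the seed. Choose $\Delta>0$ so small that, with probability at least $15/16$ over the seed, any two coordinates of points in $Z$ are equal or differ by more than $\Delta$. Cut each coordinate axis at $o+\Delta\mathbb Z$, with $o$ uniform in $[0,\Delta)$. Choose $\nu>0$ so small that, with probability at least $15/16$, all these coordinates are farther than $\nu$ from the cuts.

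Give each resulting cell of $(\mathbb R^D)^k$ an independent uniform key $\xi\in\mathcal S$. Take a smooth function $w_k$ with values in $[0,1]$ that vanishes near cell boundaries and equals one when all coordinates are at least $\nu$ from the cuts. On each cell, let $s_k$ be the vector $w_k\xi+(1-w_k)(1,0,\dots,0)$ scaled to norm $\frac12$. This vector is nonzero because $D\ge2$, and the resulting map is smooth.

With probability at least $7/8$ over the seed and $o$, distinct prefixes of $Z$ lie in distinct cells and $s_k=\xi$ near each of them. The run then follows the ideal model. By Lemma 4, its error is at least $\theta m/32\ge cn$ with overall probability at least $3/4$. Averaging gives one fixed instance with this property. Lemmas 1(a), 2, and 3, with padding, turn it into the required control problem. ∎

### C. Upper bounds

**Proposition 2.** On $\mathcal P(n,1,\kappa)$, error $\epsilon n$ can be achieved with $(2+\sqrt{\kappa/\epsilon})^n$ evaluations of $F$. On $\mathcal P(n,M,1)$, zero error can be achieved with $n$ germs of $F$.

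*Proof.* Take a grid in $[-1,1]$ with spacing at most $\sqrt{8\epsilon/\kappa}$ and at most $2+\sqrt{\kappa/\epsilon}$ points. Successively rounding $\phi_k(u_{<k})$ to this grid gives error at most $\epsilon n$ by (2). Enumerating all grid sequences does at least as well.

For $\kappa=1$, we have
$$\phi_k(p)=u-\nabla_uF_{k+1}(p,u),\qquad F_k(p)=F_{k+1}(p,u)-\tfrac12\|\nabla_uF_{k+1}(p,u)\|^2.$$
Thus the germ of $F$ at $z$ determines every $\phi_k(z_{<k})$. Each new germ lets us fix one more optimal input. ∎

**Remark 1.** Proposition 2 shows that the order of the exponent and the condition $\kappa>1$ in Theorem 1 are both sharp. The order of the error is sharp too, since (2) bounds the error of every feasible input by $2\kappa n$. The constant $c$ obtained here is very small.

## IV. Deterministic Problem under a Curvature Bound

The keys in Section III can vary very rapidly with the state. We now show that exponential hardness remains when the one-shot Hessian is polynomially bounded, provided that there are polynomially many inputs.

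### A. Construction

Fix $q\in(0,1)$ and an integer $K\ge1$. Let $a_i=a_0q^i$, where $a_0>0$ is chosen so that $a=(a_1,\dots,a_K)$ has norm $\frac12$. Set
$$d_i=a_{i-1}-a_i,\quad w_i=\sum_{l=i}^Ka_l,\quad\delta=\frac{q(1-q)a_K^2}{16BK},\quad R=\frac{4BK}q,\quad\alpha=\frac1{1-q/2}.$$
Then $16\delta\le\min\{a_i,d_i\}$, $w_i\le\sqrt K/2$, and $w_i/d_i\le q/(1-q)^2$.

*One time step.* For $t\in\mathbb R^K$, use the convention $t_0=a_0$ and define
$$\psi_i(z)=w_i\int_{-\infty}^z\sigma(2y/d_i-1)\,dy,\qquad h(t)=\sum_{i=1}^K\psi_i(t_{i-1}-t_i).$$
Each $\psi_i$ vanishes for $z\le d_i/2$. Differentiation gives
$$\nabla h(a)=-a,\qquad\|\nabla h\|\le\frac K2,\qquad0\preceq\nabla^2h\preceq\frac{16q}{(1-q)^2}I.\tag{7}$$

For $\tau\in[0,1]$, let $v(\tau)$ and $\mu(\tau)$ be the minimizer and minimum of $\frac12\|v\|^2+\tau h(v)$. Both are smooth, and $v(1)=a$. Comparing $v(\tau)$ with $a$ in the problems at $\tau$ and at $1$ gives $(1-\tau)\|v(\tau)\|^2\le(1-\tau)\|a\|^2$. Hence $\|v(\tau)\|\le\frac12$.

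Let $\zeta(z)=\sigma(2-z/\delta)\sigma(2+z/\delta)$, which equals one for $|z|\le\delta$ and zero for $|z|\ge2\delta$. Define
$$g_i(t)=\big[\psi_i(t_{i-1}-t_i)-\psi_i(t_{i-1})\big]\prod_{l\ge i}\zeta(t_l),\qquad g=\sum_{i=1}^Kg_i,$$
$$\rho(t)=\sum_{i=0}^K\sigma(t_i/\delta-5)\prod_{l>i}\zeta(t_l/2),\qquad\chi(t)=\sigma(2t_K/a_K-1).$$
The *digit* of $t$ is $j(t)=\max\{i\in\{0,\dots,K\}:|t_i|\ge5\delta\}$.

At most one term of $\rho$ is positive at any point, and its index is $j(t)$. Thus $0\le\rho\le1$, and $j$ is locally constant where $\rho>0$. On the disjoint sets
$$E_i=\{t:t_i\ge6\delta,\ |t_l|\le2\delta\text{ for }l>i\},$$
we have $\rho=1$ and $j=i$. The definitions also give
$$g_i(t)\ne0\Rightarrow t\in E_{i-1},\qquad\chi(t)\ne0\Rightarrow t\in E_K,\qquad|g|\le\delta\sqrt K.\tag{8}$$

*The full horizon.* Let $D=\lceil2(R/\delta)^2\ln(8(K+1)^{2n})\rceil$ and $M\ge KD$. Fix $K$ disjoint groups of $D$ coordinates in $\mathbb R^M$. For each word $\beta$ over $\{0,\dots,K\}$ of length below $n$, and each $1\le i\le K$, draw an independent key $s_{\beta,i}$. Its entries are independent uniform signs divided by $\sqrt D$ on group $i$, and zero elsewhere. The matrix $S_\beta=[s_{\beta,1},\dots,s_{\beta,K}]$ has orthonormal columns.

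Starting from the empty word $\beta_0$ and $e_0=0$, define
$$t^k=S_{\beta_k}^TP_R(u_k),\qquad\beta_{k+1}=(\beta_k,j(t^k)),$$
$$\tau_k=\sigma\Big(k+1-(n+1)\sum_{l<k}\big(1-\rho(t^l)\big)\Big),\qquad e_{k+1}=\tau_kg(t^k)+\chi(t^k)e_k,$$
$$V_k=\sum_{l<k}\Big[\tfrac12\|u_l\|^2+\tau_l(h-g)(t^l)-\mu(\tau_l)\Big]+e_k,\qquad F=\alpha V_n.$$
As a digit approaches a change, the factors $\tau_k$ turn off the later steps one after another. Unrolling the carry gives
$$e_n=\sum_k\tau_kg(t^k)\prod_{l>k}\chi(t^l).\tag{9}$$

**Lemma 6.** The function $F$ is $\kappa$-nested for $\kappa=1+34q/(1-q)^2$, with $\phi_k=S_{\beta_k}v(\tau_k)$. If $K=1$, it satisfies the hypothesis of Lemma 2. With $X=2n/((1-q)q^K)$ and an absolute constant $C_1$,
$$\|\nabla^2F\|\le X^{C_1},\qquad KD\le X^{C_1},\qquad a_K^2/8>X^{-C_1}.$$

*Proof. Smoothness.* Fix $u$. If $\rho(t^l)>0$ for all $l$, then every word is constant near $u$. Otherwise, let $l$ be the first index with $\rho(t^l)=0$. Near $u$, the words $\beta_0,\dots,\beta_l$ are constant and $\rho(t^l)<1/(n+1)$. Consequently, $\tau_k=0$ and, by (8), $e_k=0$ for all $k>l$, whichever later keys are used. In both cases, $F$ agrees near $u$ with the smooth function obtained by freezing all the words.

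*Partial minima.* Induction with (8) gives $|e_k|\le\delta\sqrt K$. We also claim that $e_k\ne0$ implies $\tau_k=1$. If this holds at $k$ and $e_{k+1}\ne0$, then $\tau_k>0$ and $\rho(t^k)=1$. The argument of $\sigma$ in $\tau_{k+1}$ then exceeds one, which proves the claim.

With the prefix $p$ fixed and $t=S_{\beta_k}^TP_R(u)$,
$$V_{k+1}(p,u)-V_k(p)=\tfrac12\|u\|^2+\tau_kh(t)-\mu(\tau_k)-(1-\chi(t))e_k.\tag{10}$$
The gradient in $t$ of the terms after $\frac12\|u\|^2$ has norm at most $K/2+4\delta\sqrt K/a_K<K$. This verifies the gradient hypothesis of Lemma 2 when $K=1$.

In the Hessian of (10), the second derivative of $P_R$ contributes at most $BK/R=q/4$ in norm. The second derivative of $\chi$ contributes at most $4B\delta\sqrt K/a_K^2\le q/4$. By (7), all eigenvalues lie between $1-q/2$ and $1+q/2+16q/(1-q)^2$. After multiplication by $\alpha$, they lie in $[1,\kappa]$.

If $e_k=0$, then (10) and its gradient vanish at $S_{\beta_k}v(\tau_k)$. If $e_k\ne0$, the same holds because $\tau_k=1$, $\chi(a)=1$, and $\nabla\chi(a)=0$. Thus $F_k=\alpha V_k$.

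*Size bounds.* Call a quantity *moderate* if it is bounded by an absolute power of $X$. We have $Kq^K\le1/(1-q)$, $a_K\ge q^K/(2\sqrt K)$, and $a_0\le1/(2q)$. Hence $n,K,R,D,a_0,1/a_K,1/d_K$, and $1/\delta$ are moderate.

Since $\|t\|\le R$, the values and first two derivatives of $h,g,\rho,\chi$ are moderate, also after composition with $S_\beta^TP_R$. So are
$$\mu'=h(v(\tau)),\qquad\mu''=-\nabla h^T(I+\tau\nabla^2h)^{-1}\nabla h\,\big|_{v(\tau)}.$$
Every long product in the definitions and in (9) has all but one factor in $[0,1]$. Differentiating such a product twice gives at most quadratically many moderate terms. The Hessian of each frozen function is therefore moderate. ∎

### B. Lower bound

The *rank* of $s_{\beta,i}$ is the integer whose $n$ digits in base $K+1$ are $(\beta,i,0,\dots,0)$. This numbers the keys from $1$ to $(K+1)^n-1$. The *address* of $u$ is the integer with digits $j(t^0),\dots,j(t^{n-1})$.

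Let $F^{[r]}$ be defined like $F$, with all keys of rank above $r$ replaced by zero. Call $u$ *$r$-small* if $|\langle P_R(u_{|\beta|}),s_{\beta,i}\rangle|<\delta$ for every key of rank above $r$.

**Lemma 7.** If $u$ is $r$-small, then its address is at most $r$, and $F=F^{[r+1]}$ near $u$.

*Proof.* A nonzero address is the rank of the key responsible for its last nonzero digit. The inner product with that key has magnitude at least $5\delta$. This proves the first claim.

Suppose that $|t_l|<\delta$ for all $l\ge i$, and set these coordinates to zero to obtain $t'$. In $h$ and $g$, the terms with index above $i$ vanish, and those with index below $i$ do not change. The $i$th term of $h-g$ equals $\psi_i(t_{i-1})$ at both points. Hence $h-g$ is unchanged, as are $\rho$, $\chi$, and $j$. Moreover, $g(t)-g(t')=g_i(t)$.

It follows by induction over time that $F$ and $F^{[r+1]}$ use the same words and the same $\tau_k$ at $u$. They can differ only in a term of (9). Suppose that term $k$ differs, and let $s_{\beta_k,i}$ be the first key removed at that step. Then $g_i(t^k)\ne0$, and $\chi(t^l)\ne0$ for all $l>k$.

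By (8), the address has digits $(\beta_k,i-1,K,\dots,K)$. It is one less than the rank of a removed key, so it is at least $r+1$. This contradicts the first claim. Finally, being $r$-small is an open condition. ∎

**Lemma 8.** An algorithm making $T<(K+1)^n-1$ queries has error at least $a_K^2/8$ with probability at least $3/4$, for some fixed choice of keys.

*Proof.* Fix the seed. Consider the run with queries $u^{(0)},\dots,u^{(T-1)}$ and output $u^{(T)}$, in which $u^{(r)}$ is answered by the germ of $F^{[r+1]}$. The point $u^{(r)}$ is independent of all keys of rank above $r$. By Hoeffding's inequality, every $u^{(r)}$ is $r$-small except with probability at most
$$2(K+1)^{2n}\exp\big(-D\delta^2/(2R^2)\big)\le\tfrac14.$$
Outside this event, Lemma 7 shows that the run is the true one and that its output has address at most $T$.

Suppose that the error is below $a_K^2/8$. By (2), $\|u_k-\phi_k\|<a_K/2$ for every $k$. If all earlier $t^l$ lie in $E_K$, then $\tau_k=1$ and $\phi_k=S_{\beta_k}a$. It follows that $t^k_K>a_K/2$, so $t^k\in E_K$. By induction the address is $(K+1)^n-1>T$, a contradiction. Averaging over the seed and the keys completes the proof. ∎

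**Theorem 2.** For every $\kappa_0>1$, there are $c,C>0$ with the following property. Let $\kappa\ge\kappa_0$, $L\ge(2n\kappa)^C$, and $M\ge L$. Any randomized algorithm that achieves error at most $1/L$ with probability at least $1/2$ on every problem in $\mathcal P(n,M,\kappa,L)$ needs at least $(c\sqrt\kappa\ln L)^n$ queries in the worst case.

*Proof.* Choose $q\in(0,1)$ with $34q/(1-q)^2=\kappa-1$. Then $q\ge q_0>0$, where $q_0$ depends only on $\kappa_0$, and
$$\frac1{1-q}\le\sqrt{\frac\kappa{q_0}},\qquad\ln\frac1q\le\frac{1-q}{\sqrt q}\le\frac6{\sqrt{\kappa-1}}.$$
Set $K=\lfloor\ln L/(2C_1\ln(1/q))\rfloor$. For large enough $C$, we have $K\ge1$ and $(2n/(1-q))^{C_1}\le\sqrt L$, so $X^{C_1}\le L$. Lemmas 1(a), 6, and 8 give a lower bound of $(K+1)^n-1\ge K^n$ queries. Finally, $K\ge\sqrt{\kappa-1}\,\ln L/(24C_1)$. ∎

**Corollary 1.** For every $\kappa>1$, there are $c,C>0$ such that the following holds for all sufficiently large $n$. Achieving error below $1/32$ with probability at least $1/2$ on $\mathcal P(n,1,\kappa,n^C)$ needs at least $2^{c\sqrt n}$ queries.

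*Proof.* Use the construction with the same $q$, with $K=1$, and with horizon $m$. Then $a_K^2/8=1/32$, and we may take $M=D=O(m)$. Lemma 2 gives a scalar problem with horizon $O(m^2)$ and a Hessian bound polynomial in $m$. Take $m=\Theta(\sqrt n)$, pad the horizon, and apply Lemma 8. ∎

### C. Upper bound: DP with local search

We use the following case of [17, Proposition 2]. Let $f$ be convex with a $\kappa$-Lipschitz gradient and minimizer $v^*$. Starting from $y_0=v_0$, iterate
$$v_i=y_{i-1}-\frac{\nabla f(y_{i-1})+\xi_i}{\kappa},\qquad y_i=v_i+\frac{i-1}{i+2}(v_i-v_{i-1}),$$
with arbitrary errors $\xi_i$. Then
$$f(v_I)-f(v^*)\le\frac{2\kappa}{(I+1)^2}\Big(\|v_0-v^*\|+\frac2\kappa\sum_{i=1}^Ii\|\xi_i\|\Big)^2.$$
Call $I=\lceil8\sqrt\kappa\rceil$ iterations a *phase*, and note that $I(I+1)\le90\kappa$. If $f$ is $\kappa$-conditioned, $\|v_0-v^*\|\le r$, and $\|\xi_i\|\le r/90$, then the right side is at most $r^2/8$. A phase therefore ends within distance $r/2$ of $v^*$.

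**Theorem 3.** Let $L\ge\max\{\kappa,2\}$. For every $M$, a deterministic algorithm using only values and first derivatives achieves error at most $L^{-n}$ on $\mathcal P(n,M,\kappa,L)$ with $(C\sqrt\kappa\ln L)^n$ queries. Here $C$ is an absolute constant.

*Proof.* Put $b=\lceil\log_4(16200L)\rceil$. We define a recursive procedure $\mathrm{Solve}(p,\ell)$. For a prefix $p$ of length $k$, it returns a tail $y\in A^{n-k}$ with $F(p,y)\le F_k(p)+4^{-\ell}$, together with $\nabla F(p,y)$. For $k=n$, it only evaluates the gradient.

Let $k<n$ and $f=F_{k+1}(p,\cdot)$. Suppose that $y$ is returned by $\mathrm{Solve}((p,v),j+b)$. The function $F(p,\cdot,y)-f$ is nonnegative, has curvature at most $L$, and is at most $4^{-j-b}$ at $v$. Considering a gradient step of size $1/L$ gives
$$\|\nabla_vF(p,v,y)-\nabla f(v)\|\le\sqrt{2L\,4^{-j-b}}\le2^{-j}/90.$$

Start at $v=0$, and run phases $j=0,\dots,\ell+b-1$ with these approximate gradients. The result is within $2^{-\ell-b}$ of $\phi_k(p)$, and remains so after projection onto $A$. Complete it with $\mathrm{Solve}((p,v),\ell+1)$. The total error is at most $\frac\kappa24^{-\ell-b}+4^{-\ell-1}\le4^{-\ell}$.

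With $i$ steps remaining, the number of gradient evaluations satisfies $T_0=1$ and
$$T_i(\ell)\le I\sum_{j<\ell+b}T_{i-1}(j+b)+T_{i-1}(\ell+1).$$
Since $\sum_{j<\ell+b}e^{(j+b)/b}\le b\,e^{\ell/b+2}$, induction gives $T_i(\ell)\le(e^2Ib+e)^ie^{\ell/b}$. Take $\ell=nb$, and note that each gradient evaluation costs $2n+1\le3^n$ queries. ∎

**Remark 2.** Under the assumptions of Theorem 2, the query complexity is $(\Theta(\sqrt\kappa\ln L))^n$ for every error between $L^{-n}$ and $L^{-1}$. No method can improve on nested local search by more than a constant factor per time step.

### D. Separation between DP and one-shot optimization

**Corollary 2.** Restrict each class above to problems with $J_k\equiv0$ for all $k$. For $\epsilon\in(0,1]$, solving the DP sub-problems along the trajectory achieves error $\epsilon$ with $O(n\sqrt\kappa\ln(2n\kappa/\epsilon))$ queries. However, Theorems 1 and 2 and Corollary 1 remain valid on the restricted classes for algorithms that see only germs of the one-shot objective.

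*Proof.* Here $Q_k=c_k$. At each time, $O(\ln(2n\kappa/\epsilon))$ phases with exact gradients, followed by projection, give an input within $\sqrt{2\epsilon/(n\kappa)}$ of the minimizer. Now apply (2). For the lower bounds, realize the same objectives through Lemma 1(b) instead of Lemma 1(a). ∎

## V. Conclusion

We studied deterministic control problems in which DP has one locally minimum policy and the one-shot problem has one stationary point. Even with scalar sub-problems whose condition numbers are arbitrarily close to one, the query complexity is exponential in the horizon. Under a polynomial curvature bound and with sufficiently many inputs, DP with nested local search is optimal up to a constant factor per time step. Thus, the correspondence between local solutions in [1] cannot be turned into an efficiency guarantee without further structure.

Two questions remain open. For a scalar input and polynomial curvature, our bounds $2^{\Omega(\sqrt n)}$ and $(O(\ln n))^n$ do not match. Also, our instances store the whole input history in the state, and we have not determined the complexity for a fixed state dimension.
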